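# Optimal Distribution of Biorepository Specimens Among Sequential Biomarker Tests with Robustness to Dependence Between Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

A biorepository holds $V$ specimen units from each participant, and candidate biomarkers compete for them. Group sequential tests save units, and existing designs turn the savings into extra candidates by rotating which participants are assayed first. Because all candidates are measured on the same participants, their test statistics are generally correlated. We show that rotation then fails to control the type I error, even at arbitrarily small positive correlation, and uses more specimen per marker than planned. We construct a weighted rotation under which, in large samples, every test has exactly its stand-alone distribution, for any dependence between markers and any number of stages. It applies to incremental value in $ROC(t)$ under misspecified logistic working models. For independent, identically distributed candidates, its expected loss relative to perfect use of the repository is at most $\log V+O(1)$ units per participant. For two-stage tests this order is optimal. Every scheme that allocates specimens using earlier test decisions and controls the type I error loses at least a constant multiple of $\log V$ units, and at least a constant multiple of $\sqrt{V/\log V}$ if the analysis is unweighted.

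## 1 Introduction

A cancer biomarker that survives discovery must next be validated on well-characterized cases and controls, in Phases 2 and 3 of the framework of Pepe et al. (2001). The Early Detection Research Network maintains reference sets for this purpose (Feng et al., 2013), including one used to search for markers that complement CA 19-9 in pancreatic cancer (Haab et al., 2015). Every assay consumes part of a specimen, so a reference set supports only a limited number of candidates.

Early stopping reduces the cost of each candidate. Pepe et al. (2009) and Tayob et al. (2016) studied it for a single marker and a single panel. The savings help later candidates only if they are spread over the participants, since a final analysis needs a unit from everyone. Wang et al. (2021) therefore proposed rotating the Stage 1 sample among fixed groups. Ganguly and Huang (2025) combined this rotation with a test of incremental value that tolerates model misspecification, and named an optimal specimen distribution scheme as their ultimate goal. To our knowledge, neither optimality nor validity under dependence has been established for a rotating scheme.

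The planning formulas of Ganguly and Huang treat successive tests as independent. Yet all their statistics subtract the performance of the same established marker in the same participants, and candidates are often biologically related. Under rotation, earlier test results determine which group is assayed first. The Stage 1 sample of a new marker is thus selected using data correlated with that marker.

A conflict between balance and randomness is familiar from treatment allocation (Efron, 1971; McNulty and Raban, 2026) and from the coordination of survey samples (Ohlsson, 1995). Here there is an additional feedback, because the burden that a test places on participants depends on its data. Schmit et al. (2019) optimize a stream of sequential tests on fresh observations. Dale et al. (2026) use subsampling to reduce dependence between tests on shared data, without depletion. Our construction uses inverse probability weights (Horvitz and Thompson, 1952) and calibration (Deville and Särndal, 1992). Logarithmic losses also occur in online resource allocation (Lueker, 1998).

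This paper makes three contributions. First, we prove that rotation is invalid for correlated markers and gives up part of the expected savings. Second, we construct a scheme that is valid under every dependence structure and loses only $O(\log V)$ units per participant. Third, we prove a lower bound of the same order for two-stage tests, and show that no unweighted scheme attains it.

Section 2 states the model and results. Section 3 gives numerical illustrations, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Objective

The repository contains $N$ participants, of whom a fixed fraction $\pi\in(0,1)$ are cases. Each has $V$ units left after the established markers are measured, and an assay uses one unit. Candidates $j=1,2,\ldots$ arrive in an order that does not depend on the data. Their values within a participant may be arbitrarily dependent. For candidate $j$ we test
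$$H_j:\ \Delta_j=ROC_{f,j}(t)-ROC_r(t)\le\delta_0,$$
where $f$ and $r$ denote the working models with and without the candidate.

Fix a test with $K\ge2$ stages and information fractions $0<\lambda_1<\cdots<\lambda_K=1$. At stage $k$ it rejects if $Z_{jk}\ge b_k$, accepts if $Z_{jk}<a_k$, and otherwise continues. We assume that $a_k<b_k$ for $k<K$, that some interim boundary is finite, and that $a_K=b_K$ is finite. The size under the canonical joint distribution is exactly $\alpha$. When $K=2$ we write $\lambda=\lambda_1$.

To describe a general scheme, give each participant an independent random label from a probability space $(\Omega,\mu)$. Write $\langle f,g\rangle=\int fg\,d\mu$, with norm $\|\cdot\|$. Before marker $j$, the scheme sees its own random seed and the *history*, meaning the stopping stages and decisions of the earlier tests. It then closes the repository permanently or admits the marker.

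For an admitted marker it chooses sets $S_{j1}\subset\cdots\subset S_{jK}=\Omega$. Participants with labels in $S_{jk}$ are assayed by stage $k$. It also chooses analysis weights $w_{jk}$ that vanish outside $S_{jk}$ and satisfy
$$w_{jK}=1,\qquad \langle w_{jk},w_{jl}\rangle=1/\lambda_{\max(k,l)}.\tag{1}$$
Condition (1) says that the analyses carry the planned information. The scheme is *unweighted* if $w_{jk}=1_{S_{jk}}/\lambda_k$. Under no history may a label be assayed more than $V$ times.

Let $n^*$ be the number of admitted markers, and let $\tau_j=\lambda_k$ if test $j$ stops at stage $k$. By (1) and the Cauchy–Schwarz inequality, $\mu(S_{jk})\ge\lambda_k$. Hence the *loss*
$$L=V-\sum_{j\le n^*}\tau_j$$
is nonnegative. It counts the units per participant that are left over or spent on assays beyond the planned fractions. Our objective is to minimize it while keeping every test valid.

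### 2.2 Definition and distribution of the test statistics

At stage $k$, form the $w_{jk}$-weighted empirical distributions of cases and controls, each normalized to mass one. Fit both logistic working models to their mixture with case fraction $\pi$. Let $\widehat\Delta_{jk}$ be the difference between the two weighted empirical values of $ROC(t)$, and put
$$Z_{jk}=\sqrt{N\lambda_k}\,(\widehat\Delta_{jk}-\delta_0)/\widehat\sigma_{jk}.$$
Here $\widehat\sigma_{jk}>0$ consistently estimates the standard deviation $\sigma_j$ of the influence function $\psi_j$ in Appendix A. With equal weights this is the statistic of Ganguly and Huang (2025).

**Assumption 1.** For each panel $X$, with the intercept included:

1. $X$ has finite second moments, and the expected case-control log likelihood has a unique maximizer $\beta^*$ with nonsingular Hessian.
2. The functions $F_d(\beta,x)=P(\beta'X\le x\mid D=d)$, where $D$ is disease status, are continuously differentiable near $(\beta^*,x^*)$. At that point $F_0=1-t$ and $\partial_xF_0>0$.

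In addition, $\sigma_j>0$ whenever $\Delta_j=\delta_0$.

The working models need not be correct.

**Proposition 1.** *Under Assumption 1, fix $V$ and a scheme with bounded nonnegative weights. As $N\to\infty$, the statistics and decisions converge jointly to those obtained by running the scheme in the model*
$$Z_{jk}=\sqrt{\lambda_k}\,\{\theta_j+W_j(w_{jk})\},\qquad E\{W_i(f)W_j(g)\}=\rho_{ij}\langle f,g\rangle.\tag{2}$$
*The $W_j$ are jointly Gaussian, centered linear processes, and $\rho_{ij}=\mathrm{Corr}(\psi_i,\psi_j)$. We have $\theta_j=0$ if $\Delta_j=\delta_0$, and $\theta_j=\pm\infty$ otherwise. Under local alternatives along a path that is differentiable in quadratic mean, the zero values of $\theta_j$ are replaced by finite drifts.*

All remaining results concern model (2), with finite drifts. Theorem 2(a) and its proof also hold for infinite drifts.

For a marker that is turned away, we define a hypothetical test on a fresh random split. Its weights are $w_{jk}=1(U'_j\le\lambda_k)/\lambda_k$, where $U'_j$ is a new uniform coordinate of the label. This convention prevents a scheme from offsetting bias in admitted markers by turning others away. A scheme is *valid* if
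$$P(\text{reject }H_j)\le\alpha\quad\text{whenever }\theta_j\le0,$$
for all other drifts and every correlation matrix $(\rho_{ij})$.

Using a fresh random split for every marker is valid. It admits only $V$ markers, however, because some labels fall in each of the first $V$ Stage 1 samples.

Correlation should be expected in practice. If candidates are independent and identically distributed given $D$ and the established panel $X^r$, then $\rho_{ij}=\mathrm{Var}\{E(\psi_j\mid X^r,D)\}/\sigma_j^2$. This is positive unless the conditional mean vanishes.

### 2.3 Rotation of group membership with dependent markers

The rotation of Wang et al. (2021) has $K=2$ and $\kappa=1/\lambda$ equal groups. Each marker starts on a group chosen at random among those with the most units left.

**Theorem 1.** *Consider rotation with a finite futility boundary $a_1$.*

*(a) Suppose $V\ge2$, $a_1+b_1>0$, $\theta_1\le0$ and $\theta_2=0$. Then $P(\text{reject }H_2)>\alpha$ for all sufficiently small $\rho_{12}>0$.*

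*(b) Suppose $b_1<\infty$, all correlations equal one, $V\ge j$, $\theta_j=0$, and $\theta_i=(a_1-b_1)/\sqrt\lambda$ for $i<j$. Then*
$$\liminf_{j\to\infty}P(\text{reject }H_j\text{ at Stage 1})\ge1-\{1-\Phi(2b_1-a_1)+\Phi(b_1)\}^{\kappa}.$$

*(c) Suppose the drifts are i.i.d., all correlations equal $\rho\in(0,1)$, and $V\ge j$. Then $\lim_{j\to\infty}E(\tau_1+\cdots+\tau_j)/j$ is strictly larger than the expected cost $\bar\tau=E\tau$ of a stand-alone test.*

Random drifts are always taken to be independent of the noise and the seed. The condition $a_1+b_1>0$ covers both the symmetric and the futility-only designs of Ganguly and Huang (2025). The mechanism is that a group on which tests tend to continue remains among the fullest, and so is chosen again.

### 2.4 Weighted rotation to optimize specimen use

Our scheme samples participants with surplus units slightly more often and reduces their weights accordingly. It tracks a nominal remaining volume $R_j$ and a horizon $m_j$. The horizon roughly forecasts the volume that tests stopping early will still use.

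Fix constants $1-\lambda_1<A<A'<c\le1$ and a large constant $R_*$. Put
$$B(m)=\sqrt m\log m,\qquad \tau'_j=\tau_j1(\tau_j<1),\qquad u_{jk}=w_{jk}-1.$$
With $j_0=\lceil\sqrt V\rceil$, let $\nu_j=0$ for $j\le j_0$, and let
$$\nu_j=\nu=\frac{A'}{c}\,\frac{\sum_{i\le j_0}\tau'_i}{\sum_{i\le j_0}\tau_i}\qquad(j>j_0).$$
A label consists of independent uniforms $U_j$ and random signs $\zeta_j$. Let $r_j$ be the number of units a label has left before marker $j$.

**Algorithm 1 (weighted rotation).** Start with $R_1=V$, $m_1=\sqrt V$ and $G_0=\Omega$. For $j=1,2,\ldots$:

1. **Admission.** Close the repository if $R_j<\max\{R_*,B(m_j)+2\}$.

2. **Sampling.** Put $e_j=r_j-R_j$ and $y_j=(e_j+A)/m_j$. The labels eligible for interim analyses are $G_j=G_{j-1}\cap\{|e_j|\le B(m_j)\}$. For $k<K$, set
$$\pi_{jk}=\lambda_k(1+y_j),\qquad S_{jk}=G_j\cap\{U_j\le\pi_{jk}\}.$$

3. **Calibration.** Let $\mathcal L_j$ be the span of $1$ and the $u_{ik}$ with $i<j$. Among functions of the earlier sampling indicators and signs that vanish outside $G_j$, choose $h_j$ of smallest supremum norm such that
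$$\langle1_{G_j}+h_j-1,f\rangle=0\quad\text{for all }f\in\mathcal L_j.\tag{3}$$

4. **Weighting.** Choose $\eta_j\ge0$ and define the weights for $k<K$ by
$$\int_{G_j}\frac{(1+h_j)^2+\eta_j^2}{1+y_j}\,d\mu=1,\qquad w_{jk}=1_{S_{jk}}\frac{1+h_j+\eta_j\zeta_j}{\pi_{jk}}.\tag{4}$$

5. **Update.** Run the test with its original boundaries, and set
$$R_{j+1}=R_j-\tau_j-A\tau'_j/m_j,\qquad m_{j+1}=\max\{m_j-\tau'_j,\ \nu_{j+1}R_{j+1},\ \sqrt{R_{j+1}}\}.$$

The term $h_j$ compensates for the few ineligible participants, and $\eta_j$ makes the variances exactly canonical.

**Theorem 2.** *There is an $R_*$, depending only on the $\lambda_k$, $A$, $A'$ and $c$, such that for every $V$ Algorithm 1 is a scheme with bounded nonnegative weights and the following properties.*

*(a) For all drifts and correlations, the array $(Z_{jk})$ has the same law as under fresh random splitting with unlimited specimens. In particular, the scheme is valid, and each test has its stand-alone power and stopping distribution.*

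*(b) For every history, $L\le\sqrt V(\log V+2)+R_*+2$.*

*(c) If the full-sample statistics $Z_{jK}$ are i.i.d., then*
$$E(L)\le c\log V+C,$$
*where $C$ does not depend on $V$. If they form an infinite exchangeable sequence, this holds conditionally on its de Finetti measure, with $C$ depending on that measure.*

The logarithm arises because the surplus $e_j$ has variance of order $m_j$. The weights then cost order $1/m_j$ extra units per marker, and these costs form a harmonic sum.

### 2.5 Optimality

A scheme might try to do better by correlating the splits, by setting some participants aside, or by exploiting a known distribution of drifts. The next theorem covers all of these.

**Theorem 3.** *Let $K=2$. Suppose the markers are independent with i.i.d. drifts, and let $p\in(0,1)$ be the probability of stopping at Stage 1. As $V\to\infty$, uniformly over valid schemes,*
$$E(L)\ge\{(1-p)\lambda(1-\lambda)-o(1)\}\log V.$$
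*For large $V$, every valid unweighted scheme has $E(L)\ge C^{-1}\sqrt{V/\log V}$, where $C$ depends only on $p$ and $\lambda$.*

With independent markers, the admission of marker $j$ is independent of its own test outcome. Wald's identity gives $\bar\tau E(n^*)=V-E(L)$, so Theorems 2 and 3 have the following consequence.

**Result 1 (Largest expected number of biomarkers evaluated).** *In the setting of Theorem 3,*
$$\sup_{\text{valid schemes}}E(n^*)=\frac{V}{1-(1-\lambda)p}-\Theta(\log V),$$
*and Algorithm 1 attains this order of remainder. The expected number of useful markers validated is $E(n^*)$ times the stand-alone probability that a candidate is useful and its null hypothesis is rejected.*

## 3 Numerical illustration

Table 1 evaluates Theorem 1(b) for the symmetric design with Pocock spending and $\alpha=0.05$. Here $\alpha_1=\alpha\log\{1+(e-1)/\kappa\}$ and $a_1=2b_2/\sqrt\kappa-b_1$. We use the conservative bound $b_2\le\Phi^{-1}(1-\alpha+\alpha_1)$.

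**Table 1.** Probability of a false rejection at Stage 1.

| Groups $\kappa$ | Planned, and under Algorithm 1 | Rotation, lower bound from Theorem 1(b) |
|---|---|---|
| 2 | 0.031 | 0.053 |
| 3 | 0.023 | 0.066 |
| 4 | 0.018 | 0.069 |

In this example, Stage 1 alone exceeds the error allowed for the whole test.

To illustrate specimen use, take $\kappa=2$ and perfectly correlated markers with zero drift. Each group then either always stops or always continues. Rotation eventually stays on a continuing group unless both groups stop, so the expected long-run stopping frequency is $p^2$. Ganguly and Huang (2025) report $p\approx0.52$ for their O'Brien–Fleming design under the null. The cost per marker therefore rises from a planned 0.74 units to about 0.86.

Both calculations use extreme correlation. They come from the formulas above, and no simulations were run.

## 4 Discussion

Our results separate the choice of a test from the distribution of specimens. For independent, identically distributed candidates and any fixed $K$-stage test, no scheme evaluates more than $V/\bar\tau$ markers on average. Algorithm 1 comes within $O(\log V)$ of this number while remaining valid under dependence. One can therefore choose the test to minimize its expected sample size, as in Eales and Jennison (1992). Because Theorem 2(a) preserves the joint law, multiplicity adjustments designed for fresh random splitting also carry over.

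The results have several limitations. Proposition 1 lets $N$ grow with $V$ fixed. We have not optimized $R_*$ or the calibration step, which is a finite but potentially large linear program, so performance in small repositories needs separate study. The lower bound concerns two-stage tests of exact size and schemes driven by test decisions. It does not cover schemes that select participants using assay values. Finally, the best coefficient of $\log V$ in the loss lies between $(1-p)\lambda(1-\lambda)$ and $1-\lambda$, and its exact value remains open.

# Supplementary Material

## A Proof of Proposition 1

We first give a weighted version of the expansion in Ganguly and Huang (2025). Fix a bounded weight $w\ge0$ with mean one. Let $P_d$ and $\widehat P_d$ be the true and weighted empirical laws in class $d$, and put $\pi_1=\pi$, $\pi_0=1-\pi$.

The weighted log likelihood is concave, so $\widehat\beta$ is consistent. With $H$ the negative expected Hessian, the usual M-estimator expansion is
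$$\widehat\beta-\beta^*=H^{-1}\sum_d\pi_d(\widehat P_d-P_d)\big[X\{d-\operatorname{expit}(\beta^{*\prime}X)\}\big]+o_p(N^{-1/2}).$$

Indicators of open and closed half-spaces, multiplied by $w$, form a Donsker class (van der Vaart, 1998, Chapter 19). They are $L^2$-continuous at $(\beta^*,x^*)$ by Assumption 1. The estimated control quantile $\widehat x$ is therefore consistent, and with $J=1(\beta^{*\prime}X\le x^*)$,
$$\widehat F_d(\widehat\beta,\widehat x)-F_d(\widehat\beta,\widehat x)=(\widehat P_d-P_d)J+o_p(N^{-1/2}).$$
The same holds for left limits, so $\widehat F_0(\widehat\beta,\widehat x)=1-t+o_p(N^{-1/2})$. Put $\varrho=\partial_xF_1/\partial_xF_0$. Expanding $F_0$ and $F_1$ gives
$$\widehat{ROC}(t)-ROC(t)=-(\widehat P_1-P_1)J+\varrho(\widehat P_0-P_0)J+(\varrho\nabla_\beta F_0-\nabla_\beta F_1)'(\widehat\beta-\beta^*)+o_p(N^{-1/2}).$$

The difference between the full and restricted expansions has the form $\sum_d(\widehat P_d-P_d)f_{jd}$. Define $\psi_j=(f_{jD}-P_Df_{jD})/\pi_D$, which has mean zero in each class. Writing $\omega_l$ for the label of participant $l$,
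$$\widehat\Delta_j(w)-\Delta_j=N^{-1}\sum_{l=1}^Nw(\omega_l)\psi_j(X_l,D_l)+o_p(N^{-1/2}).$$

Given the seed and any finite number of markers, there are finitely many histories. Apply the multivariate central limit theorem to the weights of all these histories at once. Independence of labels and data gives the covariance in (2). Under local alternatives, Le Cam's third lemma adds a drift proportional to $\int w\,d\mu=1$.

The realized history is a function of this finite array. That function is almost surely continuous at the limit, because no limiting statistic has an atom at a finite boundary. The continuous mapping theorem completes the proof. ∎

## B Proof of Theorem 1

Let $K=2$, and write $w_j=w_{j1}$ and $u_j=w_j-1$. A test has an outcome $o\in\{1-,1+,2-,2+\}$, giving its stopping stage and its decision, with $+$ for rejection. We omit an outcome whose boundary is infinite.

Let $P_o(\theta)$ be the stand-alone probability of $o$. Let $q_o(\theta)$ be the derivative of this probability when $Z_1$ alone is shifted. If $\phi$ is the standard normal density and $f(\cdot\mid z)$ is the $N(\sqrt\lambda z,1-\lambda)$ density, then $\sum_oq_o=0$ and
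$$q_{1-}=-\phi(a_1-\sqrt\lambda\theta),\qquad q_{1+}=\phi(b_1-\sqrt\lambda\theta),$$
$$q_{2+}=\int_{b_2}^\infty\phi(z-\theta)\{f(a_1\mid z)-f(b_1\mid z)\}\,dz.$$
For $i<j$, let $c_{ij}(\mathbf o)$ be the average of $\langle u_i,u_j\rangle$ over the seed when the history is $\mathbf o=(o_1,\ldots,o_{j-1})$.

**Lemma 1.** *Consider any scheme. Suppose $\theta_j=0$ and $\rho_{ij}=\rho$ is the only nonzero correlation between distinct markers. Then*
$$\frac{d}{d\rho}P(\text{reject }H_j)\Big|_{\rho=0}=C_0\sum_{\mathbf o}c_{ij}(\mathbf o)\,q_{o_i}(\theta_i)\prod_{l<j,\ l\ne i}P_{o_l}(\theta_l),\tag{5}$$
*where $C_0=\lambda\{q_{1+}(0)+q_{2+}(0)\}>0$.*

*Proof.* Write $W_j=\rho W_i+\sqrt{1-\rho^2}\,W'$, with $W'$ independent of the earlier processes. Given those processes and the seed, $(Z_{j1},Z_{j2})$ is normal. Its mean is $\rho(\sqrt\lambda W_i(w_j),W_i(1))$, and its covariance is $1-\rho^2$ times the canonical covariance.

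For $|\rho|\le1/2$, the conditional rejection probability has bounded derivatives in the mean and the scale. We may therefore differentiate under the expectation. Since $EW_i(1)=0$, the derivative at zero is
$$\sqrt\lambda\,\{q_{1+}(0)+q_{2+}(0)\}\,EW_i(u_j).$$

Fix the seed and a history $\mathbf o$. The event that this history occurs depends on $W_i$ only through $W_i(1)$ and $W_i(u_i)$. As $u_i$ and $u_j$ are orthogonal to $1$, the conditional mean of $W_i(u_j)$ given these two variables is $\langle u_i,u_j\rangle W_i(u_i)/\|u_i\|^2$. Gaussian integration by parts gives
$$E\{W_i(u_i)1(o_i=o)\}/\|u_i\|^2=\sqrt\lambda\,q_o(\theta_i).$$
The earlier processes are independent, so summing over histories and averaging over the seed gives (5). Finally,
$$C_0/\lambda=\int_{b_2}^\infty\phi(z)f(a_1\mid z)\,dz+\int_{-\infty}^{b_2}\phi(z)f(b_1\mid z)\,dz>0.\qquad∎$$

**Part (a).** Under rotation, $u_j=\kappa1_g-1$ for the starting group $g$. If marker 1 stops early, marker 2 starts on another group and $c_{12}=-1$. Otherwise its group is uniformly random and $c_{12}=0$. Thus (5) equals
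$$C_0\{\phi(a_1-\sqrt\lambda\theta_1)-\phi(b_1-\sqrt\lambda\theta_1)\}.$$
This is positive because $\sqrt\lambda\theta_1<(a_1+b_1)/2$. The rejection probability at $\rho=0$ is $\alpha$, which proves (a).

For the other parts, consider the set of fullest groups. A test that continues leaves this set unchanged. An early stop removes the starting group from it, and when it empties it resets to all groups.

**Part (b).** The standardized group noises $Y_g=\sqrt\lambda W_1(\kappa1_g)$ are independent standard normals shared by all markers. An earlier marker continues on $g$ exactly when $b_1\le Y_g<2b_1-a_1$.

Suppose such a group exists. It is never removed from the fullest set, while every group outside this range is almost surely removed eventually. After that, marker $j$ starts on a group with $Y_g\ge b_1$ and is rejected at Stage 1. The probability that such a group exists is the stated bound.

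**Part (c).** Write $W_j=\sqrt\rho\,W_0+\sqrt{1-\rho}\,W'_j$ with independent processes, and condition on $W_0$. A marker starting on $g$ stops early with a probability $p_g\in(0,1)$, independently of the past. The $p_g$ are i.i.d., with mean equal to the stand-alone stopping probability $p$. They are not constant, because $p_g\to1$ as $W_0(1_g)\to-\infty$.

A cycle between resets contains exactly $\kappa$ early stops and has mean length $\sum_g1/p_g$. By the renewal law of large numbers, the long-run stopping frequency is the harmonic mean of the $p_g$. This is at most their arithmetic mean, and strictly smaller with positive probability. Its expectation is therefore below $p$. Since $\tau_j=1-(1-\lambda)1(\text{early stop})$, bounded convergence gives (c). ∎

## C Proof of Theorem 2

In Steps 1–3 we fix an arbitrary history. Constants $C$ there do not depend on the history, $V$ or $R_*$, and $o(1)$ tends to zero uniformly as $R_j\to\infty$. We take $R_*$ sufficiently large throughout. For every admitted marker,
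$$\sqrt{R_j}\le m_j\le\min(V,R_j^2),\qquad\lambda_1\le R_j-R_{j+1}\le1.\tag{6}$$
Also $y_j=o(1)$ uniformly on $G_j$, so $\lambda_1/2\le\pi_{jk}<1$ there.

**Step 1: concentration of the surplus.** The sampling sets do not depend on the weights. On $G_j$,
$$e_{j+1}=(1-\tau'_j/m_j)e_j-\chi_j,\tag{7}$$
where $\chi_j=1(U_j\le\pi_{jk})-\pi_{jk}$ if the test stops at $k<K$, and $\chi_j=0$ otherwise. Fix $A_1\in(1-\lambda_1,A)$. We claim that, for all real $s$,
$$\int_{G_{j-1}}\exp(se_j)\,d\mu\le\exp\Big(\frac{s^2m_j}{4\lambda_1}\Big),\qquad\int_{G_{j-1}}e_j^2\,d\mu\le A_1m_j.\tag{8}$$

Both bounds hold for $j=1$, and they are preserved when $\tau'_j=0$. Otherwise put $\tau=\tau'_j\ge\lambda_1$ and $m=m_j$. Given the earlier coordinates, $\chi_j$ is centered, has variance at most $\tau\{1-\lambda_1+o(1)\}$, and has moment generating function at most $\exp(s^2/8)$. Moreover,
$$(1-\tau/m)^2m=m-\tau-\tau(1-\tau/m)\le m_{j+1}-\tau(1-\tau/m).$$
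The induction follows because $\tau(1-\tau/m)\ge\lambda_1/2$ and $A_1(1-\tau/m)\ge1-\lambda_1+o(1)$.

Chernoff's bound and (6) now give
$$\mu(G_{j-1}\setminus G_j)\le2\exp(-\lambda_1\log^2m_j)\le2\exp\{-\lambda_1(\log^2R_j)/4\}.$$
By (7), the integral of the surplus over the eligible set only contracts, apart from the contribution of labels that leave. A label leaving at step $i$ has $|e_i|\le B(m_{i-1})+1\le R_i$. Summing over $i\le j$ and using (6),
$$\mu(G_j^c)\le CR_j^{-10},\qquad\int_{G_j}e_j\,d\mu=o(1).\tag{9}$$

**Step 2: no participant is overdrawn.** We show that $e_j\ge-B(m_j)-1$ everywhere. This is immediate on $G_j$. A label in $G_i\setminus G_{i+1}$, with $i<j$, takes part in no interim analysis after marker $i$. Hence
$$e_j\ge-B(m_i)-1+\sum_{l=i}^{j-1}\tau'_l.$$
Now $m_j\ge m_i-\sum_{l=i}^{j-1}\tau'_l$, and $B$ is increasing and 1-Lipschitz on $[1,\infty)$. The bound follows. Admission requires $R_j\ge B(m_j)+2$, so every label has $r_j\ge1$.

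**Step 3: existence of the weights.** We prove by induction that (3) and (4) can be solved with $\|h_j\|_\infty\le R_j^{-3}$ and $\eta_j\le1/2$, that (1) holds, and that
$$u_{jk}\perp\mathcal L_j.\tag{10}$$

Suppose this holds for all $i<j$. For $k<K$, write $u_{ik}=v_i+D_{ik}$ with $v_i=1_{G_i}+h_i-1$. The $D_{ik}$ are bounded by $4/\lambda_1$ and are martingale differences in $i$ on $\Omega$. By (6) and (9), $\sum_i\|v_i\|_4^2\le C$.

Let $f=x_0+\sum_{i<j,k<K}x_{ik}u_{ik}$. Burkholder's inequality for the martingale part and Cauchy–Schwarz for the rest give $\|f\|_4\le C|x|$, where $|x|$ is the Euclidean norm of the coefficients. The matrix
$$\Gamma=(1/\lambda_{\max(k,l)}-1)_{k,l<K}$$
is positive definite. By (1) and (10), $\|f\|^2=x_0^2+\sum_ix_i'\Gamma x_i\ge|x|^2/C$. Thus $\|f\|_4\le C\|f\|$, with a constant independent of the dimension of $\mathcal L_j$.

Hölder's inequality $\|f\|^3\le\|f\|_1\|f\|_4^2$ then yields $\|f\|\le C\|f\|_1$. By (9), $\int_{G_j^c}|f|\le CR_j^{-5}\|f\|_1$, and consequently
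$$\int_{G_j^c}|f|\,d\mu\le R_j^{-3}\int_{G_j}|f|\,d\mu\qquad(f\in\mathcal L_j).$$
The functional $f1_{G_j}\mapsto\int_{G_j^c}f\,d\mu$ is therefore well defined, with norm at most $R_j^{-3}$ on a subspace of $L^1(G_j)$. Apply the Hahn–Banach theorem on the finite algebra generated by the earlier sampling indicators and signs. It represents the functional by a function $h_j$ with $\|h_j\|_\infty\le R_j^{-3}$. This is (3).

By (8) and (9),
$$\int_{G_j}y_j\,d\mu=\frac{A+o(1)}{m_j},\qquad\int_{G_j}y_j^2\,d\mu\le\frac{A_1+o(1)}{m_j}.$$
Using $(1+y)^{-1}=1-y+y^2/(1+y)$ and $m_j\le R_j^2$,
$$\int_{G_j}\frac{(1+h_j)^2}{1+y_j}\,d\mu\le(1+R_j^{-3})^2\Big\{1-\frac{A-A_1-o(1)}{m_j}\Big\}<1.$$
This integral and $\int_{G_j}(1+y_j)^{-1}d\mu$ are both $1-o(1)$. Hence (4) has a solution $\eta_j=o(1)$, and the weights lie in $[0,4/\lambda_1]$.

Integrating over $U_j$ and $\zeta_j$ gives $\langle w_{jk},w_{jl}\rangle=1/\lambda_l$ for $k\le l<K$. The conditional mean of $w_{jk}$ given the earlier coordinates is $1_{G_j}+h_j$. So (3) gives (10), including $\int w_{jk}\,d\mu=1$. This completes the induction. Properties (1) and (10) also hold for the fresh splits of markers that are turned away.

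**Step 4: part (a).** Fix a history of length $j-1$, and use the weights it determines. The event that this history occurs is a function of
$$\{W_l(1):l\ge1\}\quad\text{and}\quad\{W_i(u_{ik}):i<j,\ k<K\}.$$
By (2) and (10), the vector $(W_j(u_{jk}))_{k<K}$ is uncorrelated with this Gaussian family, whatever the $\rho_{ij}$. It is therefore independent of the family and has law $N(0,\Gamma)$.

Summing over histories shows that the realized vectors are i.i.d. $N(0,\Gamma)$ and independent of $(W_l(1))_l$. Since $Z_{jk}=\sqrt{\lambda_k}\{\theta_j+W_j(1)+W_j(u_{jk})\}$, this determines the joint law. The same argument applies to fresh random splitting, which proves (a).

**Step 5: part (b).** The update rule gives
$$L=R_{n^*+1}+\sum_{j\le n^*}A\tau'_j/m_j.\tag{11}$$
The closing rule bounds the first term by $R_*+B(V)+2$. The sum is at most $\sum_j(R_j-R_{j+1})/\sqrt{R_j}\le2\sqrt V$.

**Step 6: part (c).** By Step 4, the $\tau_j$ are i.i.d., conditionally on the de Finetti measure in the exchangeable case. Constants may now depend on their law. Put $g=E\tau'/E\tau$. It is positive because some interim boundary is finite and $N(0,\Gamma)$ has full support.

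We may assume that $V$ is large. The first $j_0$ markers are then admitted and contribute $O(1)$ to the sum in (11). Put $\varepsilon=(1-A'/c)/4$, and take $R_*$ large enough that $A/m_j\le\varepsilon$. By Hoeffding's inequality,
$$Ag/c\le\nu\le(1-2\varepsilon)g\tag{12}$$
except with probability $Ce^{-\sqrt V/C}$. As $L\le V$, the exception contributes $O(1)$. We condition on first $j_0$ outcomes satisfying (12).

Admission and $R_j$ are determined by the earlier $\tau_i$, and $m_j\ge\nu R_j$. Hence
$$E\sum_{j_0<j\le n^*}\frac{A\tau'_j}{m_j}\le\frac cg\,E\sum_{j_0<j\le n^*}\frac{\tau'_j}{R_j}=c\,E\sum_{j_0<j\le n^*}\frac{\tau_j}{R_j}\le c\log V.$$

It remains to show that $ER_{n^*+1}=O(1)$. Define
$$z_j=\{m_j-\nu R_j-1/(4\nu)\}_+,\qquad X_j=(1-2\varepsilon)g\tau_j-(1-\varepsilon)\tau'_j.$$
The $X_j$ are bounded and i.i.d. with mean $-\varepsilon E\tau'$. For large $V$ we have $z_{j_0+1}=0$. Since $\sqrt R\le\nu R+1/(4\nu)$, the update rule gives $z_{j+1}\le(z_j+X_j)_+$.

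Suppose $R_{n^*+1}\ge x$, where $x$ exceeds a sufficiently large constant. Closure then requires $B(m_{n^*+1})+2>R_{n^*+1}$. Because $B(m)=o(m)$, this forces $z_{n^*+1}\ge R_{n^*+1}$. So for some $i$ with $j_0<i\le n^*$,
$$\sum_{l=i}^{n^*}X_l\ge R_{n^*+1}.$$
Put $\varepsilon_1=\varepsilon E\tau'/2$. By (6), $R_{n^*+1}\ge\varepsilon_1\{R_i-(n^*+1-i)\}$, and thus $\sum_{l=i}^{n^*}(X_l+\varepsilon_1)\ge\varepsilon_1R_i$.

The steps $X_l+\varepsilon_1$ are bounded and have negative mean. By the maximal inequality for an exponential supermartingale, their walk started at $i$ reaches $\varepsilon_1R_i$ with conditional probability at most $e^{-R_i/C}$. Summing over admitted $i$ with $R_i\ge x$ and using (6) gives $P(R_{n^*+1}\ge x)\le Ce^{-x/C}$. This proves (c). ∎

## D Proof of Theorem 3

**Lemma 2.** *For a valid two-stage scheme, $c_{ij}(\mathbf o)$ does not depend on $o_i$.*

*Proof.* In the setting of Lemma 1, the rejection probability equals $\alpha$ at $\rho=0$ and is at most $\alpha$ on both sides. So (5) vanishes for all $\theta_1,\ldots,\theta_{j-1}$.

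As $\theta\to-\infty$, both $P_{2+}$ and $|q_{2+}|$ are at most $CP(Z_2\ge b_2)=\exp\{-\theta^2/2+O(|\theta|)\}$. Since $\lambda<1$, Gaussian tail estimates give
$$P_{1-}\gg P_{2-}\gg P_{1+}\gg P_{2+}>0,\qquad|q_{1-}|\gg q_{1+}\gg|q_{2+}|,$$
with absent outcomes omitted. Thus the $P_o$ are linearly independent. Also $q_{2+}$ is not identically zero, being the Gaussian convolution of a nonzero bounded function. The only linear relation among the $q_o$ is therefore $\sum_oq_o=0$.

Applying the first fact to each coordinate $l\ne i$ in (5), and the second to coordinate $i$, proves the lemma. ∎

**Step 1: an identity for the loss.** Now let the markers be independent with i.i.d. drifts. By (1), the outcomes are i.i.d. and independent of the seed. Let $s_j$ indicate an early stop, and put
$$I_j=1(j\le n^*),\qquad\xi_j=1_{S_{j1}},\qquad d_j=\xi_j-\lambda w_j.$$
For $j>n^*$, reset $u_j=d_j=0$. This leaves every $c_{ij}$ unchanged. From (1), $\langle d_j,w_j\rangle=0$, and hence
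$$\int d_j\,d\mu=\|d_j\|^2=-\langle d_j,u_j\rangle.$$

The number of units a label has left at closure is
$$r=L-\sum_js_j(\lambda u_j+d_j)\ge0.\tag{13}$$
Write $\mathbb E$ for expectation over the seed, outcomes and label. Then
$$\bar L:=E(L)=\mathbb Er+\bar D,\qquad\bar D:=p\sum_j\mathbb Ed_j^2.\tag{14}$$
Both terms are nonnegative, so each is at most $\bar L$.

**Step 2: a martingale inequality.** Let $g_j\in[0,g_{\max}]$ be functions of $o_1,\ldots,o_{j-1}$. Define
$$x_j=g_j(s_j-p)\lambda u_j,\qquad M_j=\sum_{i<j}x_i,\qquad M=\sum_ix_i,$$
$$\sigma^2=p(1-p)\lambda(1-\lambda),\qquad Q=E\sum_jI_jg_j,\qquad Y=\sum_j\mathbb E(I_jM_j^2).$$
These sums have at most $V/\lambda$ nonzero terms. Multiply (13) by $M$ and take expectations. Since $\int M\,d\mu=0$, we have $\mathbb E(LM)=0$.

Consider $\mathbb E(s_j\lambda u_jx_i)$. It vanishes for $i>j$ by the martingale property. For $i<j$ it equals $p\lambda^2E\{g_i(s_i-p)c_{ij}\}$, which vanishes by Lemma 2. The terms with $i=j$ sum to $\sigma^2Q$. Also,
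$$\mathbb E(s_jd_jM)=p\,\mathbb E(d_jM_j)-p(1-p)\lambda E(g_j\|d_j\|^2).$$
The Cauchy–Schwarz inequality now gives
$$\sigma^2Q\le|\mathbb E(rM)|+\sqrt{p\bar DY}+g_{\max}\bar D.\tag{15}$$

**Step 3: unweighted schemes.** Here $\bar D=0$. Take $g_j=1(j\le V/2)$. Since $n^*\ge V-L$, we have $Q\ge\lfloor V/2\rfloor-\bar L$.

Now $|x_j|\le1$, so Azuma's inequality shows that $|M|>\sqrt{2V\log V}$ has probability at most $2V^{-2}$. As $r|M|\le V^2/2$, (15) yields
$$\sigma^2(\lfloor V/2\rfloor-\bar L)\le\bar L\sqrt{2V\log V}+1.$$
This proves the second assertion.

**Step 4: bounds on $Q$ and $Y$ for general schemes.** We may assume $\bar L\le\log V$. Put
$$T_j=V-\sum_{i<j}\tau_i,\qquad\ell_0=\log V,\qquad g_j=\begin{cases}1/T_j,&T_j\ge\ell_0,\\0,&\text{otherwise.}\end{cases}$$
Then $g_{\max}=1/\ell_0$ and $\sum_jg_j^2\le C/\ell_0$.

We have $\bar\tau Q=E\sum_jI_j\tau_jg_j$. When $T_j\ge\ell_0$, the difference $\log(T_j/T_{j+1})-\tau_j/T_j$ lies in $[0,T_j^{-2}]$. Telescoping and Jensen's inequality give
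$$\log V-\log(\bar L+\ell_0)-C\le\bar\tau Q\le\log V.$$
Thus $\bar\tau Q=\{1+o(1)\}\log V$.

Next,
$$T_{j+1}\|M_{j+1}\|^2-T_j\|M_j\|^2=-\tau_j\|M_j\|^2+2(T_j-\tau_j)\langle M_j,x_j\rangle+T_{j+1}\|x_j\|^2.$$
The sum of the left side over admitted markers is $L\|M\|^2\ge0$. On the right, $T_j\langle M_j,x_j\rangle$ has conditional mean zero, and $2|\tau_j\langle M_j,x_j\rangle|\le g_j\|M_j\|$. The last term has conditional mean at most $\sigma^2g_j$. Therefore $\bar\tau Y\le\sigma^2Q+C\sqrt Y$, which gives
$$Y\le\{\sigma^2/\bar\tau^2+o(1)\}\log V.\tag{16}$$

**Step 5: the term $\mathbb E(rM)$.** For $\ell=\ell_0,2\ell_0,4\ell_0,\ldots$, let $M^{(\ell)}$ be the sum of the $x_j$ with $\ell\le T_j<2\ell$. Let $r^\circ$ be the number of units a label has left just before the first marker with $T_j<2\ell$. At most $2\ell/\lambda$ markers are admitted from that point on. Hence
$$r':=r-(r^\circ-2\ell/\lambda)_+\quad\text{satisfies}\quad0\le r'\le\min(r,2\ell/\lambda).$$
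Because $r^\circ$ is known before the block starts, $\mathbb E(rM^{(\ell)})=\mathbb E(r'M^{(\ell)})$.

Use $\lambda u_j=I_j(\xi_j-\lambda)-d_j$ to split $M^{(\ell)}=M'-M''$. The martingale $M'$ has at most $2\ell/\lambda$ nonzero increments, each bounded by $1/\ell$. Burkholder's inequality gives $\mathbb EM'^4\le C\ell^{-2}$. Orthogonality of martingale increments gives $\mathbb EM''^2\le\bar L\ell^{-2}$.

By Hölder's inequality and $\mathbb Er'\le\bar L$,
$$|\mathbb E(r'M')|\le C(\bar L\ell^{1/3})^{3/4}\ell^{-1/2},\qquad|\mathbb E(r'M'')|\le C(\bar L\ell)^{1/2}(\bar L\ell^{-2})^{1/2}.$$
Summing over $\ell$,
$$|\mathbb E(rM)|\le C(1+\bar L)\ell_0^{-1/4}=o(\log V).\tag{17}$$

**Step 6: conclusion.** Substituting (16), (17) and the estimate of $Q$ into (15) gives
$$\{1-o(1)\}\frac{\sigma^2\log V}{\bar\tau}\le\frac{\sqrt{p\bar L\sigma^2\log V}}{\bar\tau}.$$
Hence $\bar L\ge\{\sigma^2/p-o(1)\}\log V=\{(1-p)\lambda(1-\lambda)-o(1)\}\log V$. All constants depend only on $p$ and $\lambda$, so the bound is uniform over valid schemes. ∎
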